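\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\AWP}{\mathsf{AW[P]}}
\newcommand{\WSAT}{\mathsf{W[SAT]}}
\newcommand{\XNL}{\mathsf{XNL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\step}{\mathrm{step}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Model-checking Stopwatch Automata:\\ Perimeter instead of Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\"uller and Joosten check a word against a discrete time stopwatch automaton with $c$ stopwatches bounded by $t$ at a cost of $t^c$ per letter, the volume of the box of stopwatch values. We show that it suffices to pay for the volume once, and then per letter only for a quantity we call the perimeter of the automaton. All these bounds ignore factors $2^{O(c)}$ and polynomials in the size of the automaton. The perimeter never exceeds the volume. It is at most $t^{c-1}$ if guards are Boolean combinations of linear inequalities and actions overwrite stopwatches by linear terms in other stopwatches. Unless formula satisfiability can be decided exponentially faster than by exhaustive search, our bound has the optimal exponent for automata of perimeter $t^\gamma$, for every positive rational $\gamma\in[c-1,c]$. We also derive the parameterized lower bound of M\"uller and Joosten from the weaker assumption $\AWP\cup\XNL\not\subseteq\FPT$.
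\end{abstract}

\section{Model-checking and time constants}

Regulation 561 of the European Union \cite{reg} says how long a truck driver may drive and work before resting. Its limits are large compared with the unit in which activities are recorded: of the 10080 minutes in a week, 3360 may be spent driving. An algorithm that applies a law of this kind has to track several durations at once, and each of them can take thousands of values.

M\"uller and Joosten \cite{mj} proposed to write such a law as a {\em stopwatch automaton}. This is a nondeterministic finite automaton with bounded timers that can be started, stopped, tested and modified. A record of activities is a word, and it is legal if the automaton accepts it.

\subsection{The computational problem}

Applying a law to a record then means solving the following problem.

\medskip
\fbox{\parbox{13cm}{
\textsc{MC}$(\Sigma^*,\mathsf{SWA})$\\
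\begin{tabular}{ll}
{\em Input:}& a stopwatch automaton $\A$ and a word $w$.\\
{\em Problem:}& does $\A$ accept $w$ ?
\end{tabular}}}
\medskip

Following \cite{mj}, we write $\|\A\|$ for the size of $\A$, $c_\A$ for its number of stopwatches, $t_\A$ for the largest bound of a stopwatch, and $B_\A\le(t_\A+1)^{c_\A}$ for the number of assignments of values to the stopwatches. Bounds are written in binary. For a law whose structure is fixed and whose constants vary, $c_\A$ is constant and $\|\A\|$ is typically polylogarithmic in $t_\A$. What matters then is the exponent of $t_\A$ in the runtime.

\subsection{Contribution and outline}

The assignments form a box of volume $B_\A$, and the model-checker of \cite{mj} visits the whole box for each letter. However, in most of the box a typical law does nothing of interest: no threshold is near, and the stopwatches just run. We give a model-checker that handles such areas in bulk. Its cost per letter is governed by the remaining part of the box, and we show that this dependence is conditionally optimal.

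Section~\ref{sec:known} reviews earlier work and states the results. Section~\ref{sec:swa} defines the perimeter. Section~\ref{sec:plain} bounds it for a class of automata that covers Regulation 561. Section~\ref{sec:mc} contains the model-checker and Section~\ref{sec:lower} the lower bounds.

\section{Known model-checkers and lower bounds}\label{sec:known}

\subsection{Stopwatches, clocks and counters}

The main theorem of \cite[Theorems 3 and 20]{mj} solves our problem in time
\begin{equation}\label{eq:mj}
O\big(\|\A\|^2\cdot B_\A\cdot|w|\big).
\end{equation}
It is complemented by a lower bound \cite[Theorems 4 and 28]{mj}: unless the W-hierarchy lies in $\FPT$, no runtime $(\|\A\|\cdot f(c_\A)\cdot t_\A\cdot|w|)^{O(1)}$ with computable $f$ is possible. The proof reduces from the longest common subsequence problem. With the number of strings as parameter, that problem is complete for the subclass of $\XNL$ now called $\mathsf{XNLP}$~\cite{est}. These results leave open where between a constant and $c_\A$ the exponent of $t_\A$ lies.

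Better algorithms are known for narrower models. For a fixed timed automaton \cite{ad} with one clock, Grez et al.~\cite{grez} need only constant amortized time per letter, and they ask what happens with more clocks. Their data structure exploits that time advances a clock by the same amount in all computations, which is false for stopwatches. Hol\'ik et al.~\cite{holik} remove the dependence on the counter bounds for regular expressions with so-called synchronizing counting.

\subsection{Stencil computations}

The closest precursor of our algorithm comes from numerical computing. Ahmad et al.~\cite{ahmad} iterate a linear local update rule, a {\em stencil}, on a grid. They advance the interior by many steps at once using the fast Fourier transform, and they treat the layer along the boundary recursively. Up to logarithms, they pay once for the grid and per step for its boundary. The method extends to stencils that vary in time and between regions \cite{bentley}; see also \cite{gregory}. We take over this idea, and the classical computation of Boolean convolutions by integer multiplication \cite{fp}.

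A stopwatch automaton is not local. At any moment an action can jump from deep inside the box to a distant point, and further jumps can follow before time advances. So the interior cannot be left unobserved while it is being advanced. We deal with this by maintaining projections of the interior, which are cheap enough to be updated with every letter.

\subsection{Hardness hypotheses}

Our bound on the exponent uses the following assumption.
\begin{quote}
{\bf Formula hypothesis.} For no $\delta>0$ can satisfiability of Boolean formulas of size $s$ with $N$ variables be decided in time $2^{(1-\delta)N}s^{O(1)}$.
\end{quote}
Assumptions of this type were introduced to fine-grained complexity by Abboud et al.~\cite{ahvw}. The formula hypothesis follows from the corresponding one for CNFs of unbounded width. The latter remains open after the refutations of the fixed-width exponential time hypotheses announced in 2026; see \cite{brunner,kundu}.

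For parameterized complexity we refer to \cite{fg}. The W-hierarchy is contained in $\WSAT$, and $\WSAT\subseteq\AWP$. We recall the definitions of these classes and of $\XNL$ in Section~\ref{sec:param}.

\subsection{Model-checking along the perimeter: summary}

Definition~\ref{df:perimeter} assigns to every stopwatch automaton $\A$ its {\em perimeter} $\pi_\A\le 2^{c_\A}B_\A$. Our main result puts no restriction on guards or actions.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that decides whether a given stopwatch automaton $\A$ accepts a given word $w$ in time
$$
2^{O(c_\A)}\cdot\|\A\|^{O(1)}\cdot\big(B_\A+\pi_\A\cdot|w|\big).
$$
\end{theorem}

Section~\ref{sec:plain} defines {\em plain} automata. They include all automata whose guards are Boolean combinations of linear inequalities and whose actions are lists of updates $x:=f$, where $f$ is a linear term not containing $x$. In particular they include the discrete time versions of timed automata and of the usual stopwatch automata with resets \cite{hkpv}.

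\begin{theorem}\label{thm:plain}
On plain automata the same algorithm runs in time
$$
2^{O(c_\A)}\cdot\|\A\|^{O(1)}\cdot t_\A^{c_\A-1}\cdot\big(t_\A+|w|\big).
$$
\end{theorem}

The exponents in both theorems are conditionally optimal, even if polynomial time in $t_\A$ is granted for preprocessing.

\begin{theorem}\label{thm:lower}
Assume the formula hypothesis. Let $c\ge1$, and let $\gamma>0$ be rational with $c-1\le\gamma\le c$. There is a class of automata with $c$ stopwatches, three letters and perimeter $\pi_\A=O(t_\A^\gamma)$ on which no model-checker runs in time
$$
\|\A\|^{O(1)}\cdot\big(t_\A^{C}+t_\A^{\gamma-\varepsilon}\cdot|w|\big),
$$
for any constants $C,\varepsilon>0$. For $\gamma=c-1$ the class consists of timed automata.
\end{theorem}

The case $\gamma=c$ shows that some measure of the automaton, beyond $c_\A$ and $t_\A$, is needed to lower the exponent in \eqref{eq:mj}. Finally, we weaken the assumption behind the lower bound of \cite{mj}. Let $\kappa_\A$ be the parameter used there, the total number of states, letters, stopwatches and transitions.

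\begin{theorem}\label{thm:param}
Suppose some model-checker runs in time $f(\kappa_\A)\cdot(\|\A\|\cdot t_\A\cdot|w|)^{O(1)}$ with $f$ computable. Then $\AWP\cup\XNL\subseteq\FPT$. If such a model-checker exists just for timed automata over three letters, then $\WSAT=\FPT$.
\end{theorem}

\section{Stopwatch automata and their perimeter}\label{sec:swa}

\subsection{Stopwatch automata}

We use the model of \cite{mj}. A {\em stopwatch automaton} $\A=(Q,\Sigma,X,\lambda,\beta,\zeta,\Delta)$ has a finite set $Q$ of states, two of which are {\em start} and {\em accept}, and a labeling $\lambda:Q\to\Sigma$. It has a finite set $X$ of stopwatches with bounds $\beta:X\to\N$, and $x$ is {\em active in} $q$ if $(x,q)\in\zeta$. An {\em assignment} gives every $x\in X$ a value in $\{0,\ldots,\beta(x)\}$. A transition $(q,g,\alpha,q')\in\Delta$ has a {\em guard} $g$, a set of assignments, and an {\em action} $\alpha$, a map from assignments to assignments. Both are given by Boolean circuits.

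A {\em node} is a pair $(q,\xi)$ of a state and an assignment. If $q\ne\mathit{accept}$, there are two ways to move on.
\begin{enumerate}\itemsep=0pt
\item[--] Take a transition $(q,g,\alpha,q')$ with $\xi\in g$ and go to $(q',\alpha(\xi))$, reading nothing.
\item[--] Make a {\em time step}: stay in $q$, read $\lambda(q)$, and increase by 1 every active stopwatch that is below its bound.
\end{enumerate}
The automaton {\em accepts} $w$ if some sequence of moves from $(\mathit{start},0)$ reads $w$ and ends in the state {\em accept}. It is a {\em timed automaton} if all stopwatches are always active, guards are Boolean combinations of comparisons of single stopwatches with constants, and actions only reset stopwatches to 0.

We assume that $X\neq\emptyset$ and that all bounds are positive. We also assume that no transition leaves {\em accept} and that transitions to {\em accept} reset all stopwatches; this does not affect the language. Runtimes refer to a random access machine.

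\subsection{Large and small stopwatches}

Automata for laws contain bits and short counters, and these are best regarded as part of the state. Fix a nonempty set $Y=\{x_1,\ldots,x_d\}\subseteq X$ of {\em large} stopwatches and call the others {\em small}. For the theorems of Section~\ref{sec:known} take $Y=X$. Put $N_j:=\beta(x_j)+1$, numbered so that $N_1$ is least, and
$$
V:=\prod_{j=1}^d\{0,\ldots,N_j-1\},\qquad B_Y:=|V|,\qquad b_Y:=B_\A/B_Y.
$$
Elements of $V$ are {\em points}. We write $\poly$ for $(\|\A\|\cdot b_Y)^{O(1)}$, with an absolute constant in the exponent. Note that $d$ and $\log B_Y$ are at most $\poly$.

A {\em control} is a pair $p=(q,\eta)$ of a state and an assignment to the small stopwatches. If $P$ is the set of controls, then the nodes are the elements of $P\times V$. A time step from $(p,\xi)$ reads a letter $\lambda(p)$, leads to a control $p^+$, and adds a vector $\rho(p)\in\{0,1\}^d$ to $\xi$, truncating at the bounds. None of $\lambda(p),p^+,\rho(p)$ depends on $\xi$. For a set $S$ of nodes, $\step_a(S)$ is the set of nodes reached from $S$ by one time step that reads $a$.

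A transition $(q,g,\alpha,q')$ and two assignments $\eta,\eta'$ to the small stopwatches determine a {\em rule} $e$ from $(q,\eta)$ to $(q',\eta')$. It is {\em enabled} at $\xi\in V$ if $\eta\cup\xi\in g$ and $\alpha(\eta\cup\xi)$ extends $\eta'$. We write $e(\xi)\in V$ for the restriction of $\alpha(\eta\cup\xi)$ to $Y$. Taking a transition is the same as applying an enabled rule. There are $\poly$ many controls and rules.

\subsection{The perimeter}

Informally, we cut $V$ into cubes and count those in which something happens. Besides doing nothing, a rule is allowed to jump out of a cube, provided it discards a stopwatch in doing so.

A {\em target} is the point $0$, or a point $e(\xi)$ such that the rule $e$ is enabled at $\xi$ and $e(\xi)\neq\xi$. On a set $H\subseteq V$, a rule $e$ is
\begin{enumerate}\itemsep=0pt
\item[--] {\em blocked} if it is enabled nowhere in $H$;
\item[--] {\em idle} if it is enabled throughout $H$ and $e(\xi)=\xi$ for all $\xi\in H$;
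\item[--] {\em forgetful} if it is enabled throughout $H$, $e(\xi)\ne\xi$ for all $\xi\in H$, and there is $j$ such that $e(\xi)=e(\xi')$ whenever $\xi,\xi'\in H$ differ only in coordinate $j$.
\end{enumerate}

Let $K:=\lfloor\log_2N_1\rfloor\ge1$. For $0\le k\le K$ and $z\in\N^d$ with $2^kz\in V$, the {\em $k$-tile with index $z$} and its {\em halo} are
$$
T:=2^kz+\{0,\ldots,2^k-1\}^d,\qquad \hat T:=2^kz+\{0,\ldots,2^{k+1}-1\}^d.
$$

\begin{definition}\label{df:perimeter}
A tile $T$ is {\em smooth} if $\hat T\subseteq V$, no target lies in $\hat T$, and every rule is blocked, idle or forgetful on $\hat T$. Otherwise it is {\em rough}. If $r_k$ is the number of rough $k$-tiles, then the {\em perimeter} of $\A$ with respect to $Y$ is
$$
\pi_{\A,Y}:=\max_{0\le k\le K}\ r_k\cdot2^{k(d-1)}.
$$
We put $\pi_\A:=\pi_{\A,X}$.
\end{definition}

Thus every rough tile is charged the area of one of its faces. The coordinate $z_j$ of an index takes $n_j:=\lceil N_j/2^k\rceil\le2N_j/2^k$ values, so $\pi_{\A,Y}\le2^dB_Y$. We note two further facts. First, all $K$-tiles are rough, because $2^{K+1}>N_1$. Second, if a $k$-tile $T$ lies in a $(k+1)$-tile $T'$, then $\hat T\subseteq\hat T'$. Hence $T'$ is rough whenever $T$ is.

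\section{Plain automata and Regulation 561}\label{sec:plain}

Call an integer valued function of assignments {\em unate} if, for each stopwatch, it is either everywhere nondecreasing or everywhere nonincreasing in that stopwatch. A predicate is unate if its characteristic function is. Linear terms and linear inequalities are unate, whatever their coefficients, and so is a predicate like $xy\le r$.

\begin{definition}
An automaton $\A$ is {\em $Y$-plain} if every guard is a Boolean combination of at most $\|\A\|$ unate predicates and every action is a possibly empty list of updates $x:=f$ such that
\begin{enumerate}\itemsep=0pt
\item[--] if $x$ is large, then $f$ is unate and does not depend on $x$;
\item[--] if $x$ is small, then $f$ depends on small stopwatches only.
\end{enumerate}
The updates are executed in order, with values truncated to $\{0,\ldots,\beta(x)\}$. The automaton is {\em plain} if it is $X$-plain.
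\end{definition}

\begin{lemma}\label{lem:plain}
If $\A$ is $Y$-plain, then $\pi_{\A,Y}\le2^{O(d)}\cdot\poly\cdot B_Y/N_1$.
\end{lemma}

\begin{proof}
Consider a rule $e$. Its source control determines the values of the small stopwatches during the entire action. Fixing arguments and truncating values both preserve unateness. So $e$ is enabled on a Boolean combination of unate predicates on $V$. It acts by a list of updates $x_j:=f$, where $f:V\to\{0,\ldots,N_j-1\}$ is unate and independent of $x_j$.

Let $\Phi$ collect these predicates for all rules. For every rule with a nonempty list, whose last update is $x_j:=f$, add the two unate predicates $\xi_j\le f(\xi)$ and $\xi_j<f(\xi)$. Every value $\xi$ of this rule satisfies $\xi_j=f(\xi)$. We have $|\Phi|\le\poly$.

We claim that a tile $T$ is smooth if $\hat T\subseteq V\setminus\{0\}$ and all predicates of $\Phi$ are constant on $\hat T$. No point of $\hat T$ satisfies one of the equations $\xi_j=f(\xi)$ just mentioned. Indeed, such a point has a neighbor in direction $j$ inside $\hat T$, and one of the two added predicates distinguishes them. So $\hat T$ contains no value of a rule with a nonempty list. In particular it contains no target and no fixed point of such a rule. Each of these rules ignores the stopwatch it updates first, so it is blocked or forgetful on $\hat T$. The rules with empty lists are blocked or idle. This proves the claim.

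Now fix $k$ and let
$$
G:=\sum_{j}\prod_{l\neq j}n_l\ \le\ d\,2^{d-1}\cdot\frac{B_Y}{N_1\,2^{k(d-1)}}.
$$
A halo that leaves $V$ has $z_j\ge n_j-2$ for some $j$, so there are at most $2G$ of these. Only one halo contains $0$.

Let $\psi\in\Phi$. Choose $\sigma\in\{-1,1\}^d$ such that $\psi$ is nondecreasing in $\sigma_j\xi_j$ for every $j$. Take two halos inside $V$ with indices $z$ and $z+i\sigma$, where $i\ge2$. In the order given by $\sigma$, every point of the second lies above every point of the first. If $\psi$ holds somewhere on the first, it therefore holds everywhere on the second. So on each line $z+\Z\sigma$ there are at most two indices of halos inside $V$ on which $\psi$ is not constant. At most $G$ such lines contain an index, since the first index on a line lies on one of $d$ fixed faces of the box of indices.

Altogether $r_k\le(2|\Phi|+3)\,G$, and the lemma follows.
\end{proof}

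\begin{example}\label{ex:561}
Take the automaton for Regulation 561 from \cite[Section 4]{mj}, and let $Y$ consist of the stopwatches whose bounds depend on the time constants of the regulation. The guards are linear, for instance $x'_{dw}+x_{dw}\le90h$ and $x_{cr}\ge x_{c1}$. Large stopwatches are changed only by resets, by $x'_{dw}:=x_{dw}$, and by $x_{ci}:=45h-x_{wr}$ for $i=1,2$. The only updates of small stopwatches that inspect large ones are $c_{ci}:=c_{ci}+\mathrm{sgn}(x_{ci})$. After splitting these transitions according to the tests $x_{ci}=0$, the automaton is $Y$-plain, and $b_Y$ does not depend on the time constants.
\end{example}

\section{Model-checking}\label{sec:mc}

We prove the following more general form of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:mc}
There is a deterministic algorithm that, given $\A$, a nonempty set $Y$ of $d$ stopwatches and a word $w$, decides whether $\A$ accepts $w$ in time
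$$
2^{O(d)}\cdot(\|\A\|\cdot b_Y)^{O(1)}\cdot\big(B_Y+\pi_{\A,Y}\cdot|w|\big).
$$
It reads $w$ from left to right and gives the answer for each prefix before reading on.
\end{theorem}

The algorithm keeps track of all reachable nodes, but it lists only a few of them explicitly. Nodes in a smooth $k$-tile are packed into a {\em parcel}, which stays closed for the next $2^k$ letters. In the meantime we only compute which nodes jump out of it.

\subsection{Parcels}

A {\em parcel of level $k$} consists of a smooth $k$-tile $T$ and a set $S\subseteq P\times T$. When speaking of a parcel, the words idle and forgetful refer to $\hat T$. The parcel receives letters $a_1,\ldots,a_{2^k}$, one at a time. Its {\em contents} are defined by
$$
S_0:=S,\qquad S_l:=\text{the closure of $\step_{a_l}(S_{l-1})$ under idle rules.}
$$
For $l\ge1$, its {\em emission} $J_l$ is the set of nodes obtained from $S_l$ by applying one forgetful rule. The points occurring in $J_l$ are targets.

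Idle rules do not change points, and a time step increases each coordinate by at most 1. So every point occurring in $S_l$ arises from a point occurring in $S$ by adding a vector in $\{0,\ldots,l\}^d$. It thus lies in $\hat T\subseteq V$, and truncation at the bounds plays no role.

\begin{lemma}\label{lem:parcel}
Given a parcel of level $k$, one can output $J_l$ upon receiving $a_l$ for every $l\le 2^k$, and $S_{2^k}$ upon receiving the last letter, in total time $2^{O(d)}\cdot\poly\cdot2^{kd}$.
\end{lemma}

\begin{proof}
The rules can be classified within this time by evaluating them on $\hat T$.

{\em Emissions.} For $1\le j\le d$ let the {\em shadow} $S^j_l$ be the image of $S_l$ under deleting the $j$-th coordinate of the point. It has at most $|P|\cdot2^{(k+1)(d-1)}$ elements. Neither the vector added by a time step nor the availability of an idle rule depends on the point. Hence $S^j_l$ can be computed from $S^j_{l-1}$ and $a_l$ alone, in time $\poly\cdot2^{(k+1)(d-1)}$.

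A forgetful rule is enabled throughout $\hat T$ and ignores some coordinate $j$ there. Its contribution to $J_l$ can therefore be read off $S^j_l$: fill in coordinate $j$ by any value that gives a point of $\hat T$, and evaluate the rule. Doing all this for $2^k$ letters is within the claimed time.

{\em Final contents.} We compute with polynomials in $Z_1,\ldots,Z_d$ over the Boolean semiring. For a letter $a$, let $M_a$ be the $P\times P$ matrix with entry $Z^{\rho(p)}$ at $(p,p')$ if a time step from $p$ can read $a$ and $p'$ is reachable from $p^+$ by idle rules. All other entries are $0$. Encode $S$ by the row vector $u$ whose entry at $p$ is $\sum_{(p,\xi)\in S}Z^{\xi-\xi^0}$, where $\xi^0$ is the least point of $T$. By induction on $l$, the vector $uM_{a_1}\cdots M_{a_l}$ encodes $S_l$ in the same way.

Two polynomials whose product has degree less than $n$ in each variable can be multiplied in time $n^d(d\log n)^{O(1)}$. To do so, substitute $2^{sn^{j-1}}$ for $Z_j$, where $s$ is least with $2^s>n^d$. Multiply the two integers by the algorithm of Sch\"onhage and Strassen \cite{ss}, and check which blocks of $s$ bits are nonzero.

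Once all letters are known, multiply the $2^k$ matrices along a balanced binary tree. At height $l$ there are $2^{k-l}$ matrix products, and their entries have degree less than $2^{l+1}$ in each variable. As $d\ge1$, the time is at most
$$
\sum_{l\le k}2^{k-l}\cdot2^{(l+1)d}\cdot\poly\ \le\ 2^d\cdot\poly\cdot2^{kd}.
$$
The final multiplication by $u$ involves degrees less than $2^{k+1}$ and obeys the same bound.
\end{proof}

\subsection{The algorithm}

Let $w=w_1\cdots w_n$. For $i\ge1$ let $v(i)$ be the largest $k\le K-1$ such that $2^k$ divides $i$.

As preprocessing, tabulate all rules on $V$, mark the targets, and determine the smooth tiles by inspecting their halos. For each $k$, every point lies in at most $2^d$ halos. So this takes time $2^{O(d)}\cdot\poly\cdot B_Y$. Within the same time compute the closure $E_0$ of the initial node under all rules. All points occurring in $E_0$ are targets. Initially no parcel is stored.

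For $i=1,\ldots,n$, {\em round $i$} proceeds as follows.
\begin{enumerate}\itemsep=0pt
\item Hand $w_i$ to every stored parcel and collect the emissions. If a parcel has now received its last letter, then {\em open} it: collect its final contents too, and discard it.
\item Add $\step_{w_i}(E_{i-1})$ to the collected nodes and compute the closure $F_i$ under all rules by a graph search.
\item For each $(p,\xi)\in F_i$ look for the largest $k\le v(i)$ such that the $k$-tile containing $\xi$ is smooth. Nodes with the same $k$ and the same tile are stored as a new parcel of level $k$. The nodes for which there is no such $k$ form $E_i$.
\end{enumerate}
The prefix $w_1\cdots w_i$ is declared accepted if $E_i$ contains a node in the state {\em accept}.

\begin{lemma}\label{lem:correct}
Let $R_i$ be the set of nodes reachable from the initial node by reading $w_1\cdots w_i$. After round $i$, $R_i$ is the union of $E_i$ and the current contents of the stored parcels. The verdict on $w_1\cdots w_i$ is correct.
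\end{lemma}

\begin{proof}
We have $R_0=E_0$, and $R_i$ is the closure of $\step_{w_i}(R_{i-1})$ under all rules. Let $U$ be the union of $F_i$ and the contents of the parcels that are still stored after step 2 of round $i$. By induction, $\step_{w_i}(R_{i-1})\subseteq U\subseteq R_i$.

Moreover, $U$ is closed under all rules. The set $F_i$ is closed by construction. A rule applicable to a node in a parcel is idle or forgetful. In the first case the result is in the same parcel, and in the second case it has been emitted and is in $F_i$. Thus $U=R_i$. Step 3 does not change the union.

A reachable node in the state {\em accept} has the point $0$. This is a target, so the node is in no parcel. Hence it belongs to $E_i$.
\end{proof}

\subsection{Runtime}

For $\xi\in V$ let $\dist_k(\xi)$ be the distance, in the maximum norm, from $\xi$ to the union of the rough $k$-tiles. By the facts noted after Definition~\ref{df:perimeter}, $\dist_{k+1}\le\dist_k$ and $\dist_K=0$. Further, $\dist_0(\xi)=0$ if $\xi$ is a target or occurs in some $E_i$. For $k\le K-1$, call a point, or a node with that point, {\em $k$-close} if $\dist_{k+1}(\xi)\le2^k$.

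\begin{lemma}\label{lem:close}
For every $i\ge1$:
\begin{enumerate}\itemsep=0pt
\item[(a)] all nodes of $F_i$ are $v(i)$-close;
\item[(b)] all nodes packed into a parcel of level $k$ in round $i$ are $k$-close, and if $k<v(i)$ they even satisfy $\dist_{k+1}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $i$ and write $v:=v(i)$. Part (b) follows from (a) if $k=v$. If $k<v$, then the $(k+1)$-tile of a packed node is rough by the maximality of $k$.

Part (a) is trivial if $v=K-1$, so assume $v<K-1$. Then $i/2^v$ is odd. Applying a rule either keeps the point or leads to a target, and targets are $v$-close. So it suffices to check the nodes from which the closure $F_i$ is formed. Emitted nodes have targets as points. Nodes of $\step_{w_i}(E_{i-1})$ have $\dist_0\le1$.

It remains to consider the final contents of a parcel opened in round $i$, say of level $k$. It was packed in round $i-2^k$, and $k\le v(i-2^k)$. So $2^k$ divides $i$, and $k\le v$. Since then its points have moved by at most $2^k$. If $k<v$, then (b) for round $i-2^k$ shows that they now satisfy
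$$
\dist_{v+1}\le\dist_{k+1}\le2^k+2^k\le2^v.
$$
If $k=v$, then $2^{v+1}$ divides $i-2^v$, so $k<v(i-2^v)$. By (b) the points had $\dist_{v+1}=0$ when they were packed, and now they have $\dist_{v+1}\le2^v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
Correctness is Lemma~\ref{lem:correct}, and the preprocessing has been accounted for. Write $\pi:=\pi_{\A,Y}$. A $(k+1)$-tile, widened by $2^k$ on all sides, meets at most $4^d$ many $k$-tiles. So the $k$-close points are covered by at most
\begin{equation}\label{eq:cover}
4^dr_{k+1}\ \le\ 4^d\cdot\pi\cdot2^{-k(d-1)}
\end{equation}
many $k$-tiles.

Parcels of level $k$ are packed in at most $n/2^k$ rounds. By Lemma~\ref{lem:close}(b), their number in one round is bounded by \eqref{eq:cover}. By Lemma~\ref{lem:parcel} they cost in total at most
$$
\frac{n}{2^k}\cdot4^d\pi2^{-k(d-1)}\cdot2^{O(d)}\cdot\poly\cdot2^{kd}\ =\ 2^{O(d)}\cdot\poly\cdot\pi\cdot n.
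$$
There are $K\le\poly$ levels.

With sets stored as balanced search trees, the remaining work in round $i$ takes time $\poly\cdot(1+|E_{i-1}|+|F_i|)$. Here $|E_{i-1}|\le|P|\cdot r_0\le|P|\cdot\pi$. By Lemma~\ref{lem:close}(a) and \eqref{eq:cover}, $|F_i|\le|P|\cdot4^d\pi\cdot2^{v(i)}$. Finally,
$$
\sum_{i=1}^n2^{v(i)}\le\sum_{k<K}\frac n{2^k}\cdot2^k=Kn,
$$
so this work also sums to $2^{O(d)}\cdot\poly\cdot\pi\cdot n$.
\end{proof}

Together with Lemma~\ref{lem:plain} we obtain:

\begin{corollary}\label{cor:plain}
On $Y$-plain automata the algorithm runs in time
$$
2^{O(d)}\cdot(\|\A\|\cdot b_Y)^{O(1)}\cdot B_Y\cdot\big(1+|w|/N_1\big).
$$
\end{corollary}

For $Y=X$ we have $b_Y=1$, $B_Y\le(2t_\A)^{c_\A}$ and $B_Y/N_1\le(2t_\A)^{c_\A-1}$. So Theorem~\ref{thm:mc} gives Theorem~\ref{thm:main}, and the corollary gives Theorem~\ref{thm:plain}.

\section{Discussion and lower bounds}\label{sec:lower}

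\subsection{Summary}

\paragraph{Scope} Theorem~\ref{thm:main} applies to every automaton, and the algorithm need not be told the perimeter or why it is small. It gains nothing when the perimeter is as large as the volume. This can happen if a guard tests the last bit of a large stopwatch, or if a transition merely increments one.

\paragraph{Tractability} The gain over \eqref{eq:mj} concerns the time constants. It comes at the price of a factor $2^{O(c_\A)}$ and a higher power of $\|\A\|$. For Regulation 561, Example~\ref{ex:561} and Corollary~\ref{cor:plain} remove one of the time constants from the product that bounds the cost per letter. This is an asymptotic improvement and does not make the worst case bound practical for the actual constants. We show next that a polynomial further gain is unlikely for any method that covers all timed automata.

\subsection{A lower bound for the exponent}

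We evaluate a formula on a guessed assignment. Some variables are stored in the leading digits of the stopwatches, where guards can see them. Others are stored in the phases of stopwatches that are rewound periodically, a device familiar from hardness proofs for timed automata \cite{ad,hkpv}. The remaining variables are enumerated by the word. Splitting the variables in this way, and passing through branching programs, follows~\cite{ahvw}.

We use Barrington's theorem \cite{barrington}, combined with the balancing of formulas \cite{spira}, in the following form. From a formula one can compute in polynomial time a list of triples $(y_j,\sigma^0_j,\sigma^1_j)$, where $y_j$ is a variable and $\sigma^0_j,\sigma^1_j$ are permutations of five elements, such that an assignment satisfies the formula if and only if the product $\prod_j\sigma_j^{y_j}$ is not the identity.

\begin{lemma}\label{lem:reduction}
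Let $c\ge1$ and $m=m_0+m_1\ge1$ with $m_0,m_1\in\N$. In time $(cm)^{O(1)}$ one can construct an automaton $\A$ over $\{0,1,\$\}$ with $c$ stopwatches such that:
\begin{enumerate}\itemsep=0pt
\item[(a)] $2^m\le t_\A\le8c2^m$, and for fixed $c$ we have $\pi_\A=O(2^{m_1}t_\A^{c-1})$;
\item[(b)] if $m_1=0$, then $\A$ is a timed automaton and $\kappa_\A=O(c)$;
\item[(c)] given a formula $\varphi$ in $cm+m_2$ variables, of size at most $s$ with $s\ge cm+m_2$, one can compute in time $2^{m_0+m_2}s^{O(1)}$ a word $w$ such that $\A$ accepts $w$ if and only if $\varphi$ is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Reserve $m_0$ {\em low} and $m_1$ {\em high} variables for each stopwatch. Write $y$ for an assignment to these $cm$ variables. Put
$$
D:=2^{m_0},\qquad L:=cD+1,\qquad W:=4L.
$$

{\em A sequence of bits.} Encode the 120 permutations and a marker $\#$ by strings of 7 bits. Let $\mathbb D$ be a fixed deterministic finite automaton that reads such codes and multiplies the permutations. It enters an accepting sink when it reads $\#$ while the product is not the identity.

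For each of the $2^{m_2}$ assignments to the remaining variables, list the codes of the permutations $\sigma_j^{y_j}$ given by Barrington's theorem, followed by the code of $\#$. This yields bits $b_1(y),\ldots,b_J(y)$ with $J\le2^{m_2}s^{O(1)}$, each depending on at most one of the $cm$ variables. The formula $\varphi$ is satisfiable if and only if, for some $y$, the automaton $\mathbb D$ reaches its sink on these bits.

{\em The word.} A {\em row} is a binary word of length $cD$, divided into $c$ segments of length $D$. Let $a_i\in\{0,\ldots,D-1\}$ be the number whose bits are the low variables of stopwatch $i$. The {\em samples} of a row under $y$ are its letters at the positions $\tau_i:=(i-1)D+a_i+1$ for $1\le i\le c$.

A {\em block} consists of a main row and one further row for each pair $(h,\epsilon)$ of a high variable $h$ and a bit $\epsilon$. The main row always {\em counts}, and row $(h,\epsilon)$ counts if $y$ gives $h$ the value $\epsilon$. The {\em value} of the block is the disjunction of the samples of the rows that count. For each $j$ we make a block of value $b_j(y)$ as follows, with all unmentioned letters equal to 0.
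\begin{enumerate}\itemsep=0pt
\item[--] If $b_j$ is constant, fill the main row with this constant.
\item[--] If $b_j$ depends on a low variable of stopwatch $i$, write its table as a function of $a_i$ into segment $i$ of the main row.
\item[--] If $b_j$ depends on a high variable $h$, fill row $(h,\epsilon)$ with its value at $h=\epsilon$, for $\epsilon=0,1$.
\end{enumerate}
Let $w:=u_0\$u_1\$u_2\cdots$, where $u_0$ is a row of zeros and $u_1,u_2,\ldots$ are the rows of the $J$ blocks in order. This word can be written in the time stated in (c).

{\em The automaton.} All stopwatches are active everywhere and have the bound $W2^{m_1}-1$. Write the value of $x_i$ as $Wh_i+\ell_i$ with $0\le\ell_i<W$. The bits of $h_i$ hold the high variables of stopwatch $i$. To {\em rewind} $x_i$ is to set $\ell_i$ to 0 and keep $h_i$. To {\em wait} is to be in a pair of states labeled 0 and 1 that are joined in both directions by transitions with trivial guard and action. The automaton runs through three phases.
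\begin{enumerate}\itemsep=0pt
\item The state {\em start} is labeled \$. If $m_1>0$, it has for each $i$ a loop with guard $\ell_i=0\wedge h_i<2^{m_1}-1$ and action $x_i:=x_i+W$.
\item For $i=1,\ldots,c$: wait, and then rewind $x_i$ under the guard $(i-1)D<\ell_i\le iD$.
\item Repeat the following, once per row. Wait, and then pass through a state labeled \$. Then for $i=1,\ldots,c$: wait, enter under the guard $\ell_i=L-1$ a {\em sampling state} labeled 0 or 1, and leave it under the guard $\ell_i=L$ while rewinding $x_i$.
\end{enumerate}
In phase 3 the state also records the place of the current row in its block, a state of $\mathbb D$, and the disjunction of the labels of the sampling states visited in the counting rows of the block. Whether a row counts is tested by a guard on one bit of some $h_i$. At the end of a block the disjunction is fed to $\mathbb D$ and cleared. When $\mathbb D$ reaches its sink, $\A$ enters three mutually connected states, one per letter, from which it can go to {\em accept}.

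There are $O(c(1+cm_1))$ states and transitions. If $m_1=0$, then $\ell_i=x_i$ and rewinding is resetting. This gives (b).

{\em Proof of (c).} Consider a computation on $w$, up to the end of phase 3. No time passes in {\em start}, since $w$ begins with 0. So phase 1 just chooses $h_1,\ldots,h_c$. After that, any stretch of the computation without a rewinding of $x_i$ passes through at most one state labeled \$, and does so at most once. It therefore reads a factor of $w$ in $\{0,1\}^*\$^*\{0,1\}^*$, which has length at most $2cD+1<W$.

Consequently $h_i$ never changes, $x_i$ is never truncated, and $\ell_i$ is the time since the last rewinding of $x_i$, or since time 0. Phase 2 thus rewinds $x_i$ at a time $\tau_i=(i-1)D+a_i+1$ with $0\le a_i<D$. The numbers $a_i$ and $h_i$ define an assignment $y$. By the guards, the $j$-th pass of phase 3 spends exactly the time from $jL+\tau_i-1$ to $jL+\tau_i$ in its $i$-th sampling state. The label of that state is therefore letter number $\tau_i$ of $u_j$. So $\mathbb D$ is fed $b_1(y),b_2(y),\ldots$, and acceptance implies that $\varphi$ is satisfiable.

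Conversely, every $y$ gives rise to a computation with this timing. Indeed $\tau_1<\cdots<\tau_c<L$, the letters between two samples of one row are binary, and exactly one \$ lies between the positions $jL+\tau_c$ and $(j+1)L+\tau_1$. If $\mathbb D$ reaches its sink, the computation reads the rest of $w$ and accepts.

{\em Proof of (a).} The bounds on $t_\A=4(cD+1)2^{m_1}-1$ are immediate. Call a value {\em special} if it is congruent modulo $W$ to one of $0,D,2D,\ldots,cD,L$. A stopwatch has at most $(c+2)2^{m_1}$ special values, and every target has a special coordinate.

Suppose a halo lies in $V$ and none of its points has a special coordinate. Then all $h_i$ and all guards are constant on it. The loops of phase 1 and the rewindings of phase 3 are blocked. The rewindings of phase 2 and the transitions to {\em accept} are blocked or forgetful. All other rules are blocked or idle. So the tile is smooth.

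In a fixed coordinate $j$, a given value occurs in halos for at most two values of $z_j$, and at most two values of $z_j$ make the halo leave $V$. Hence
$$
r_k\le c\cdot\big(2(c+2)2^{m_1}+2\big)\cdot\big(2(t_\A+1)/2^k\big)^{c-1},
$$
which gives the bound on $\pi_\A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $m\ge1$ take the automaton of Lemma~\ref{lem:reduction} with $m_1:=\lfloor(\gamma-c+1)m\rfloor$ and $m_0:=m-m_1$. These automata have perimeter $O(t_\A^\gamma)$ by (a). If $\gamma=c-1$, they are timed automata by (b).

Suppose they have a model-checker with the stated runtime. We may assume $C\ge c$ and $\varepsilon\le\gamma$. Given a formula of size $s$ with $N\le s$ variables, $N$ large, put $m:=\lfloor N/(2C)\rfloor$ and $m_2:=N-cm$. Since $m_0\le(c-\gamma)m+1$, the word $w$ from (c) is computed in time $2^{N-\gamma m}s^{O(1)}$, which also bounds its length. As $t_\A=O(2^m)$, we decide satisfiability in total time
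$$
\big(2^{N-\gamma m}+2^{Cm}+2^{(\gamma-\varepsilon)m}\cdot2^{N-\gamma m}\big)\cdot s^{O(1)}\ \le\ \big(2^{N/2}+2^{N-\varepsilon m}\big)\cdot s^{O(1)}.
$$
This contradicts the formula hypothesis with $\delta:=\varepsilon/(2C)\le1/2$.
\end{proof}

\subsection{Parameterized model-checking}\label{sec:param}

The class $\WSAT$ consists of the problems fpt-reducible to the following one: given a formula and a parameter $k$, is there a satisfying assignment with exactly $k$ true variables?

The class $\AWP$ is defined in the same way from an alternating problem \cite{adf,fg}. Its input is a circuit, a partition of the input gates into blocks $I_1,\ldots,I_r$, and positive numbers $k_1,\ldots,k_r$. The parameter is $k=\sum_jk_j$. The question is whether there is a $k_1$-subset of $I_1$ such that for all $k_2$-subsets of $I_2$, and so on alternately, the circuit is satisfied by making exactly the chosen gates true.

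Finally, $\XNL$ consists of the parameterized problems decidable in nondeterministic space $g(k)\log n$ for some computable $g$, where $n$ is the input size \cite{cfg}.

\begin{proof}[Proof of Theorem~\ref{thm:param}]
We start with timed automata. Let $\varphi$ have the variables $v_0,\ldots,v_{n-1}$, where $n\ge2$, and let $1\le k\le n$. Put $m:=\lceil\log_2n\rceil$ and introduce $k$ tuples $y_1,\ldots,y_k$ of $m$ new variables, read as numbers. Replace each $v_j$ in $\varphi$ by a formula expressing $\bigvee_i(y_i=j)$. Conjoin a formula saying that the $y_i$ are distinct and less than $n$. The result has polynomial size, and it is satisfiable if and only if $\varphi$ has a satisfying assignment with exactly $k$ true variables.

Apply Lemma~\ref{lem:reduction} with $c=k$, $m_0=m$ and $m_1=m_2=0$. In polynomial time we get an equivalent pair $(\A,w)$, where $\A$ is a timed automaton with $\kappa_\A=O(k)$ and $t_\A\le16kn$. So the assumed model-checker yields $\WSAT=\FPT$.

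The first statement is a direct simulation. Suppose we are given two circuits mapping $\{0,1\}^{k'm}$ to itself and a circuit that recognizes {\em accepting} strings. Take $k'$ nowhere active stopwatches with bound $2^m-1$, one letter, and only the states {\em start} and {\em accept}. Put two loops on {\em start} with the two maps as actions, and guard a transition to {\em accept} by the third circuit. This automaton has $\kappa_\A=k'+6$. It accepts the word of length one if and only if the two maps can take the zero string to an accepting string.

With $m=\lceil\log_2n\rceil$ we have $t_\A<2n$. So the assumed model-checker gives an fpt algorithm for every problem solved by a procedure of the following kind. The procedure has at most two choices per step, its memory has $k'm$ bits with $k'$ computable from the parameter, and circuits for its steps and for acceptance can be constructed from the input in fpt time. We encode its initial memory by the zero string.

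For a problem in $\XNL$, take as memory the configuration of its machine on the given input. For the problem defining $\AWP$, evaluate the quantifiers depth first. The memory holds the at most $k$ gates chosen on the current branch, the current depth, and a constant number of bits for the direction of the search and the value being returned. These are $O(k\log n)$ bits. One step selects the first or the next subset of a block, evaluates the circuit, or returns a value. This takes polynomial time, so it is computed by a circuit constructible in polynomial time. Hence $\AWP\cup\XNL\subseteq\FPT$.
\end{proof}

\end{document}
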